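# Recognizing the Solution Mappings of Parametric Generalized Vector Equilibrium Problems: Polynomial, NP-Complete, or Undecidable

Claude

*Autonomous unpublished manuscript*

Under standard continuity, convexity, and compactness conditions, the weak solution mapping of a parametric generalized vector equilibrium problem is upper semicontinuous with nonempty compact values. We determine when this conclusion can be completed to an effective characterization. Fix $d$ parameters and $n$ decision variables, ranging over cubes, and ask whether a given mapping with rational polyhedral graph is such a solution mapping. The question is decidable in polynomial time if $d<n$ or $n\in\{1,2,4,8\}$. In all other cases it is NP-complete for even $n$ and undecidable for odd $n$. Both lower bounds hold for finite-valued mappings, and undecidability also holds for continuous mappings with connected values. The same classification applies to fixed point sets of continuous families of self-maps of a cube and, under a quasiconcavity condition, to strong solutions.

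## 1. Introduction and Preliminaries

Three lines of work bear on the structure of solution mappings. First, sufficient conditions for their semicontinuity are given in [1–4]. Second, the possible shapes of fixed point sets are examined in [5–9]. Third, algorithms for extending continuous maps are studied in [10–13].

Lin, Cheng, and Lee [1] show that the weak and strong solution mappings of a parametric generalized vector equilibrium problem are upper semicontinuous with nonempty compact values. They also discuss connectedness and ask about lower semicontinuity. The strongest possible improvement of their conclusions would say exactly which mappings occur. Without parameters, Robbins [5] shows that every nonempty closed subset of a ball is a fixed point set. With one parameter, Browder [6] finds a continuum of fixed points joining the two ends of the parameter interval, and Schirmer [7] studies the converse. Solan and Solan [8] extend Browder's theorem to general parameter spaces, and Dold [9] constructs an index for families in stable cohomotopy.

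The closest work concerns extending maps into $S^{n-1}$. Čadek et al. give a polynomial algorithm for complexes of dimension at most $2n-3$ [10]. For odd $n\ge3$ they prove undecidability in dimension $2n-2$ by encoding quadratic equations with Whitehead products [11], an idea that we use. Vokřínek [12] proves decidability for even $n$ by a reduction modulo an integer, without a bound on the running time. Franek and Krčál [13] apply these results to robust solvability of equations.

In our problem the complex must lie in $\mathbb R^{d+n}$. Used directly, [10] covers $d\le n-3$, while [11] and general position cover odd $n\geq 3$ with $d\ge3n-3$. We show that the threshold is exactly $d=n$, by a duality argument below it and an embedding in codimension two at it. For even $n$ we sharpen decidability to membership in NP, and to polynomial time for $n=4,8$. To our knowledge these last two bounds are new even for abstract complexes (Lemma 2.5).

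We now fix notation. Let $d,n\ge1$, $\Delta=[0,1]^d$, and $Q=[-1,1]^n$, and let $|\cdot|$ be the maximum norm. We merge the two parameters of [1] into one parameter $\xi\in\Delta$. Let $Y,Z$ be real Hausdorff topological vector spaces, with $Z$ finite dimensional. A problem is *admissible* if it satisfies the hypotheses of [1, Theorem 2.1]:

(i) $K:\Delta\to2^Q$ is continuous with nonempty compact convex values, and $\mathcal K=\bigcup_\xi K(\xi)$;

(ii) $T:\mathcal K\to2^Z$ is upper semicontinuous with nonempty compact values;

(iii) each $C(x)\subset Y$ is a proper closed convex pointed cone with nonempty interior, and $x\mapsto Y\setminus(-\operatorname{int}C(x))$ has closed graph;

(iv) $f:\Delta\times Z\times\mathcal K\times\mathcal K\to Y$ is continuous, $f(\xi,s,x,\cdot)$ is $C(x)$-convex, and for each $(\xi,x)$ some $s\in T(x)$ has $f(\xi,s,x,x)\notin-\operatorname{int}C(x)$.

The weak and strong solution sets are

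$$
\begin{aligned}
\Gamma_w(\xi)&=\{x\in K(\xi):\forall y\in K(\xi)\ \exists s\in T(x),\ f(\xi,s,x,y)\notin-\operatorname{int}C(x)\},\\
\Gamma(\xi)&=\{x\in K(\xi):\exists s\in T(x)\ \forall y\in K(\xi),\ f(\xi,s,x,y)\notin-\operatorname{int}C(x)\}.
\end{aligned}\tag{1.1}
$$

A compact set $B\subset\Delta\times Q$, or the mapping with graph $B$, is *realizable* if $B$ is the graph of $\Gamma_w$ for an admissible problem. A mapping $G:\Delta\to2^Q$ is *polyhedral* if its values are nonempty and its graph is a finite union of simplices with rational vertices. The list of these simplices is the input to our algorithms. Every polyhedral mapping satisfies the conclusions of [1, Theorem 2.1].

Throughout, we put

$$k=n-1,\qquad S^k=\partial Q,\qquad E=\Delta\times2Q,\qquad \Sigma=\{0\}\times\partial(2Q).\tag{1.2}$$

Besides textbook topology [14–17], we use the following results.

**(F1)** [10] For fixed $k\ge2$, one can decide in polynomial time whether a simplicial map into a triangulated $k$-sphere, defined on a subcomplex of a finite complex of dimension at most $2k-1$, extends continuously.

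**(F2)** [18] Fix finitely many relations on a finite set, all preserved by an operation $q$ with $q(a,b,b)=q(b,b,a)=a$. Then satisfiability of conjunctions of these relations is decidable in polynomial time.

**(F3)** [14, 19] For $k\geq 1$, the Whitehead square $[\iota,\iota]\in\pi_{2k-1}(S^k)$ of the identity has infinite order for even $k$, vanishes for $k=1,3,7$, and has order two for all other $k$.

**(F4)** [20] Solvability of polynomial equations over $\mathbb Z$ is undecidable.

Given a finite union $A$ of rational simplices in $E$, cut $E$ by hyperplanes defining these simplices and subdivide barycentrically. As $d+n$ is fixed, this gives in polynomial time a triangulation in which $A$ is a full subcomplex. The simplices disjoint from $A$ form the *complementary complex* $A^c$. The set $E\setminus A$ deformation retracts onto $A^c$, and $E\setminus A^c$ deformation retracts onto $A$.

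## 2. Realizability for $\Gamma_w(\xi)$

**Theorem 2.1.** *Fix $d,n\ge1$. Deciding whether a polyhedral mapping $G:\Delta\to2^Q$ is realizable is*

(1) *possible in polynomial time if $d<n$ or $n\in\{1,2,4,8\}$;*

(2) *NP-complete if $d\ge n$, $n$ is even, and $n\notin\{2,4,8\}$;*

(3) *undecidable if $d\ge n\ge3$ and $n$ is odd.*

*Assertions (2) and (3) remain true for finite-valued mappings.*

The proof rests on Lemmas 2.2–2.7. The first is a version of the usual Fan–Browder selection argument.

**Lemma 2.2.** *For a compact set $B\subset\Delta\times Q$, the following are equivalent:*

(a) *$B$ is realizable;*

(b) *$B=\operatorname{Fix}g:=\{(\xi,x):g(\xi,x)=x\}$ for a continuous $g:\Delta\times Q\to Q$;*

(c) *$\Sigma$ is a retract of $E\setminus B$.*

*Proof.* (b)⇒(a). Take $K\equiv Q$, $T\equiv\{0\}$, $C\equiv[0,\infty)$, and

$$f(\xi,s,x,y)=\langle x-g(\xi,x),\,y-x\rangle.\tag{2.1}$$

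Fixed points are solutions, and $y=g(\xi,x)$ excludes every other point.

(a)⇒(c). For $(\xi,x)\in E\setminus B$, put $\Phi(\xi,x)=K(\xi)$ if $x\notin K(\xi)$, and otherwise put

$$\Phi(\xi,x)=\{y\in K(\xi):f(\xi,s,x,y)\in-\operatorname{int}C(x)\text{ for all }s\in T(x)\}.\tag{2.2}$$

This set is nonempty and convex, and it does not contain $x$. By (ii)–(iv), the condition on $f$ in (2.2) is open in $\Delta\times\mathcal K\times\mathcal K$. Hence, for $y_0\in\Phi(\xi_0,x_0)$, the Euclidean projection of $y_0$ onto $K(\xi)$ is a continuous selection of $\Phi$ near $(\xi_0,x_0)$. A partition of unity gives a global selection $p$.

The field $x-p(\xi,x)$ has no zero, and on $\Sigma$ it is homotopic to $x$ through the nonzero fields $x-tp$. Borsuk's homotopy extension theorem and radial projection give a retraction.

(c)⇒(b). The set $B$ is nonempty because $E$ is contractible. The retraction gives $v:E\setminus B\to\partial Q$ with $v=x/2$ on $\Sigma$. On $A=(\Delta\times\partial Q)\setminus B$, the map $v$ is homotopic to $x$: move $(\xi,x)$ to $(\xi,2x)$ and then to $(0,2x)$. Homotopy extension gives $v':(\Delta\times Q)\setminus B\to\partial Q$ with $v'=x$ on $A$.

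Let $g(\xi,x)$ be the Euclidean projection onto $Q$ of $x-\operatorname{dist}((\xi,x),B)\,v'(\xi,x)$, with $g(\xi,x)=x$ on $B$. This map is continuous. Off $B$, the vector $-v'$ is not in the normal cone of $Q$ at $x$, so $\operatorname{Fix}g=B$. □

For $n\ge2$, condition (c) says that some map $B^c\to S^k$ has degree one on $\Sigma$.

**Lemma 2.3.** *Let $n\ge3$ and $d<n$, and let $B\subset\Delta\times Q$ be a full subcomplex of a triangulation of $E$. Let $B_0$ be the union of the components of $B$ that meet $\partial\Delta\times Q$. Then $B$ is realizable if and only if $\Sigma$ is a retract of the $(2k-1)$-skeleton of $B_0^c$.*

*Proof.* Put $W=B^c$, $W_0=B_0^c\supset W$, and $m=d+n$. The image $B^+$ of $B_0\cup\partial E$ in $E/\partial E\cong S^m$ is connected, and its complement is homotopy equivalent to $W_0$. By Alexander duality, $H_j(W_0)=0$ for $j\ge m-1$, and $H_{m-2}(W_0)\cong H^1(B^+)$ is free. Since $m-1\le2k$, the universal coefficient theorem gives

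$$H^j(W_0;\pi)=0\quad\text{for all }j\ge2k\text{ and all abelian groups }\pi.\tag{2.3}$$

By obstruction theory, a map from the $(2k-1)$-skeleton to $S^k$ therefore extends over $W_0$, after changes that leave the $(2k-2)$-skeleton untouched. That skeleton contains $\Sigma$. Restricting to $W$ proves sufficiency.

Conversely, suppose that a map $W\to S^k$ has degree one on $\Sigma$. As $E$ is contractible, $E/W$ and $E/W_0$ are naturally homotopy equivalent to the suspensions of $W$ and $W_0$. We obtain $h:E/W\to S^{k+1}$ of degree one on $D/\Sigma$, where $D=\{0\}\times2Q$.

Because $B$ is full, $E\setminus W$ is the disjoint union of the open stars of $B_0$ and of $B\setminus B_0$. The second star misses $D$. Redefine $h$ on that star to be the base point. The result is a map $E/W_0\to S^{k+1}$, still of degree one on $D/\Sigma$. By Freudenthal's theorem, its restriction to the suspension of the $(2k-1)$-skeleton of $W_0$ is homotopic to a suspension. Thus this skeleton has a map to $S^k$ of degree one on $\Sigma$. □

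The next lemma replaces an odd sphere by a finite object. Part (a) is related to the reduction in [12], and the method is that of profinite completion [21].

**Lemma 2.4.** *Let $k\ge3$ be odd and let $m\ge k$. There are an integer $N$ and a $(k-1)$-connected minimal Kan complex $F$, with finite homotopy groups and $\pi_kF=\mathbb Z/N$, such that:*

(a) *if $W$ is a finite complex of dimension at most $m$, a class $u\in H^k(W;\mathbb Z)$ is the pullback of the fundamental class under a map $W\to S^k$ if and only if $u\bmod N$ is the pullback of the fundamental class under a map $W\to F$;*

(b) *if $k\in\{3,7\}$, some simplicial map $F\times F\to F$ induces addition on every homotopy group.*

*Proof.* Let $P_i$ be the $i$th Postnikov section of $S^k$, so that $P_k=K(\mathbb Z,k)$. By Serre's theorem, $\pi_iS^k$ is finite for $i>k$.

Say that $P_i$ *descends* if, up to equivalence over $K(\mathbb Z,k)$, it is the pullback of a fibration $F(N)\to K(\mathbb Z/N,k)$ for some $N$. For multiples $N'$ of $N$, let $F(N')$ be the pullback of this fibration to $K(\mathbb Z/N',k)$. We claim that then

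$$\varinjlim_{N'}H^*(F(N')^r;\pi)\cong H^*(P_i^{\,r};\pi)\qquad(r=1,2)\tag{2.4}$$

for every finite abelian group $\pi$.

Indeed, $P_i^{\,r}\to F(N')^r$ has simply connected base and fibre $K(N'\mathbb Z,k)^r$. For a prime $p$, the mod $p$ cohomology of this fibre is generated by the fundamental classes under products and Steenrod operations, by the theorem of Cartan and Serre. Passing from $N'$ to $pN'$ therefore kills it in positive degrees. The direct limit of the Serre spectral sequences is thus concentrated in the bottom row. This proves (2.4) for $\pi=\mathbb Z/p$, and the five lemma gives the general case.

Clearly $P_k$ descends. If $P_i$ descends, then by (2.4) the next Postnikov invariant comes from a class on some $F(N')$. The principal fibration defined by that class shows that $P_{i+1}$ descends. Hence $P=P_m$ descends, and we now use $F(N)$ for this last stage.

The map $P\to F(N)$ is reduction modulo $N$ on $\pi_k$ and an isomorphism on the other homotopy groups. By the pullback property, $u$ lifts to $P$ exactly when $u\bmod N$ lifts to $F(N)$. Every map $W\to P$ lifts to $S^k$, because $\dim W\le m$. This proves (a) for $N$ and all its multiples.

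If $k=3$ or $7$, quaternion or octonion multiplication makes $P$ an H-space. The composite $P^2\to P\to F(N)$ factors up to homotopy through some $F(N')^2$. To see this, climb the finite Postnikov tower of $F(N)$. The obstruction to lifting a factorization by one stage vanishes on $P^2$, so by injectivity in (2.4) it vanishes after enlarging $N'$. On $P^2$, the resulting lift differs from the required one by a cohomology class. By surjectivity in (2.4), this difference can be corrected after enlarging $N'$ again.

We obtain a map $F(N')^2\to F(N)$ whose composite with $F(N)\to K(\mathbb Z/N,k)$ is the reduction of the sum of the two fundamental classes. Together with that sum, it defines a map into the homotopy pullback $F(N')$. This map $F(N')^2\to F(N')$ induces addition on $\pi_k$ by construction, and on the higher groups because the multiplication of $P$ does. Finally, replace $F(N')$ by a minimal Kan complex. □

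**Lemma 2.5.** *Fix an odd $k\ge3$ and $m\geq k$. Given a finite simplicial complex $W$ of dimension at most $m$ and a subcomplex $\Sigma$ that is a $k$-sphere, deciding whether $\Sigma$ is a retract of $W$ is in NP. For $k\in\{3,7\}$ it is possible in polynomial time.*

*Proof.* Take $F$ from Lemma 2.4. By minimality, each set $F_i$ of $i$-simplices is finite, and $F_k=\pi_kF=\mathbb Z/N$. Order the vertices of $W$. Since $F$ is Kan, every map $W\to F$ is homotopic to an assignment

$$z_\sigma\in F_{\dim\sigma},\qquad \partial_jz_\sigma=z_{\partial_j\sigma}\qquad(\sigma\in W).\tag{2.5}$$

The integral $k$-cocycles with value one on $\Sigma$ form either the empty set, in which case the answer is no, or a coset $u_0+\sum_l\mathbb Zu_l$. This coset is computable in polynomial time [22]. By Lemma 2.4(a), a retraction exists exactly when (2.5) can be solved together with

$$z_\sigma=u_0(\sigma)+\sum_lt_lu_l(\sigma)\quad\text{in }\mathbb Z/N\qquad(\dim\sigma=k),\tag{2.6}$$

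where the $t_l\in\mathbb Z/N$ are further unknowns. Here we may require equality of cocycles because coboundaries modulo $N$ lift to integral coboundaries.

With auxiliary unknowns, (2.6) splits into conditions $a+b=c$ and $a=\text{constant}$. We thus have polynomially many constraints from a fixed list of relations on the finite set $\bigsqcup_{i\le m}F_i$. This proves membership in NP.

Now let $k\in\{3,7\}$, and write $a\cdot b$ for the multiplication in Lemma 2.4(b). The maps $(a,b)\mapsto(a,a\cdot b)$ and $(a,b)\mapsto(a\cdot b,b)$ are weak equivalences of the minimal complex $F\times F$, so they are isomorphisms [16]. Hence left division $\backslash$ and right division $/$ exist and are simplicial maps. Put

$$q(a,b,c)=\bigl(a/(b\backslash b)\bigr)\cdot(b\backslash c).\tag{2.7}$$

Then $q(a,b,b)=a$ and $q(b,b,c)=c$. Moreover, $q$ commutes with the face operators and equals $a-b+c$ on $F_k$. On triples of mixed dimensions, set $q(a,b,c)=c$ if $a=b$, and $q(a,b,c)=a$ otherwise. All our relations are preserved by $q$, so (F2) applies. □

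For the lower bounds, a *system* consists of integer unknowns $a_0,\dots,a_r$, the condition $a_0=1$, and finitely many conditions of the forms

$$a_i+a_j=a_l,\qquad(a_ia_j-a_l)[\iota,\iota]=0.\tag{2.8}$$

**Lemma 2.6.** *Let $d=n\ge3$. From a system one can construct in polynomial time a rational polyhedron $R\subset[1/4,3/4]^n\times Q$ of dimension at most $2n-2$, meeting $\Delta\times\partial Q$ in one sphere $S=\{\xi_0\}\times\partial Q$. The system is solvable if and only if some map $R\to S^k$ has degree one on $S$.*

*Proof.* We first build two fixed polyhedra in $\mathbb R^{2n-1}$, called *blocks*. Each contains *terminals*, which are the oriented boundaries of pairwise disjoint $n$-dimensional boxes.

The *sum block* is the boundary of an $(n+1)$-cube with the interiors of three disjoint boxes removed from the interior of a facet. It is homotopy equivalent to $S^k\vee S^k$. With suitable orientations, it has a map to $S^k$ with terminal degrees $a,b,c$ exactly when $a+b=c$.

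For the *product block*, write points as $(y,z)\in\mathbb R^n\times\mathbb R^{n-1}$ and put

$$
\begin{gathered}
H=\{2\le|y|\le4,\ |z|\le1\},\\
D_1=\{|y|\le2,\ z=0\},\qquad D_2=\{(te_1,z):2\le t\le4,\ |z|\le1\}.
\end{gathered}\tag{2.9}
$$

Then $\partial H\cong S^k\times S^k$. The boxes $D_1,D_2$ meet $\partial H$ in their boundaries $\alpha,\beta$, which are the two factors. Let primes denote translation by $(8e_2,0)$. The set $H\cap H'$ is a $2k$-dimensional box missing $D_1,D_2,D_1',D_2'$. Thus $M=\partial(H\cup H')$ is a connected sum of two copies of $S^k\times S^k$.

The block is the union of $M$ and these four boxes, with the interior of a smaller concentric box removed from each. It deformation retracts onto $M$, carrying its four terminals to $\alpha,\beta,\alpha',\beta'$. Up to homotopy and with suitable orientations, $M$ is a wedge of four $k$-spheres with a $2k$-cell attached along $[\alpha,\beta]-[\alpha',\beta']$. So terminal degrees $a,b,a',b'$ occur exactly when

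$$(ab-a'b')[\iota,\iota]=0.\tag{2.10}$$

We next put the terminals in standard position. View $\mathbb R^{2n-1}$ as $\mathbb R^{n-1}\times\mathbb R^n$, and thicken the boxes bounded by the terminals to disjoint boxes of full dimension. The piecewise linear disc theorem [17] gives a PL homeomorphism carrying the $i$th terminal onto $\{ie_1\}\times\partial Q$. Its orientation can be prescribed, since a normal direction may be reflected. A small displacement of the vertices, preserving the faces of the terminals, makes the block rational.

Scale both blocks by a small rational $\rho\in(0,1)$, so that they lie in $\mathbb R^{n-1}\times\operatorname{int}Q$. All of this is done once and does not depend on the system. We also use the *unit block* $\{0\}\times(Q\setminus\operatorname{int}\rho Q)$, with terminal $\{0\}\times\rho\,\partial Q$ and outer boundary $S$.

Given a system, take one unit block for $a_0$ and one sum or product block for each condition (2.8). Label the terminals by the corresponding unknowns, using $a_i,a_j,a_l,a_0$ for a product. Rescale and translate the first $n-1$ coordinates so that the blocks lie over disjoint boxes in $[1/4,3/4]^{n-1}\times\{1/2\}$, with all terminals over the line

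$$\ell=\{\xi_2=\dots=\xi_n=1/2\}.$$

For each unknown, choose a point of $[1/4,3/4]^n$ with $\xi_n>1/2$. Since $n\ge3$, these points can be put in different half-planes bounded by $\ell$. Join each point by segments to the points of $\ell$ that carry its terminals. The resulting trees are disjoint. The *wire* of an unknown is the product of its tree with $\rho\,\partial Q$, and it meets the blocks exactly in the terminals of that unknown.

Let $R$ be the union of the blocks and wires. All coordinates can be chosen with polynomial bit length. A map $R\to S^k$ has the same degree on all terminals of a wire. If its degree on $S$ is one, these degrees solve the system. Conversely, given a solution, map the wire of $a_i$ by a map of degree $a_i$ depending only on $x$. The properties of the blocks and homotopy extension allow us to extend it over $R$. □

**Lemma 2.7.** *Let $d=n\ge3$. Let a rational polyhedron $R\subset\Delta\times Q$ meet $\Delta\times\partial Q$ in a sphere $S$ that projects homeomorphically onto $\partial Q$. Let $B_R$ be the complementary complex of $R^+=R\cup(\Delta\times(2Q\setminus\operatorname{int}Q))$.*

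(a) *If a realizable set misses $R$, then some map $R\to S^k$ has degree one on $S$.*

(b) *If such a map exists, then every compact subset of $\Delta\times Q$ containing the $n$-skeleton of $B_R$ is realizable.*

*Proof.* (a) If $\operatorname{Fix}g$ misses $R$, then $x-g(\xi,x)$ has no zero on $R$. On $S$ it is homotopic to $x$ through the nonzero fields $x-tg$.

(b) We may assume that the map equals $x$ on $S$. Extend it by $x/|x|$ to $R^+$, and then by retraction to $E\setminus B_R$.

Let $B'$ be the $n$-skeleton of $B_R$. Subdivide barycentrically, and let $W\subset W'$ be the complementary complexes of $B_R$ and $B'$. A simplex of $W'$ outside $W$ is a chain of simplices whose smallest member lies in $B_R$ but not in $B'$. Its members have dimensions between $n+1$ and $2n$, so it has dimension at most $k$. Since $S^k$ is $(k-1)$-connected, our map extends from $W$ to $W'$. Hence Lemma 2.2(c) holds for $B'$ and for every larger compact subset of $\Delta\times Q$. □

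We can now assemble the proof of the theorem.

*Proof of Theorem 2.1.* Let $B$ be the graph of $G$. By Lemma 2.2, we must decide whether $\Sigma$ is a retract of $B^c$. For $n=1$, this asks whether two vertices lie in different components. For $n=2$, it asks for an integral 1-cocycle with value one on $\Sigma$, which is an integer linear system. For $n\ge3$ and $d<n$, apply Lemma 2.3 and (F1). Lemma 2.5 completes (1) and gives membership in NP in (2).

If $n\geq 3$ is odd, the conditions (2.8) read $a_i+a_j=a_l$ and $a_ia_j=a_l$, by (F3). Every Diophantine equation reduces to such a system, so solvability is undecidable by (F4).

If $n$ is even and different from $2,4,8$, the second condition reads $a_ia_j\equiv a_l\pmod2$. Encode a Boolean circuit by using this condition for AND gates, $a_i+a_j=a_0$ for NOT gates, and $a_0$ for the output. A satisfying assignment solves the system, and the parities of any solution satisfy the circuit. So solvability is NP-hard.

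It remains to reduce solvability to realizability of a finite-valued mapping. By Lemma 2.2(b), adding dummy parameters does not affect realizability, so let $d=n$. Construct $R$ by Lemma 2.6, and let $B'$ be the $n$-skeleton of $B_R$. For a rational matrix $L$ with $|Lx|\le1/8$ on $Q$, put

$$\sigma_L(\xi,x)=(\xi+Lx,x).\tag{2.11}$$

For each simplex $\tau$, all sections of $\sigma_L(\tau)$ at fixed $\xi$ have dimension at most

$$\max\{0,\dim\tau-n\},\tag{2.12}$$

unless $L$ lies in the zero set of a nonzero polynomial of degree at most $n$. Since $n$ is fixed, a search through a grid of polynomial size finds an $L$ that works for all simplices of $B'$.

Put $\Delta'=[1/8,7/8]^n$ and $B''=\sigma_L(B')\cap(\Delta'\times Q)$. The sections of $B''$ are finite. If the system is solvable, Lemmas 2.6 and 2.7(b) give $B'=\operatorname{Fix}g$, and $B''$ is the fixed point set of $g(\xi-Lx,x)$ over $\Delta'$. Conversely, $B''$ misses $\sigma_L(R)\subset\Delta'\times Q$. So if $B''$ is realizable over $\Delta'$, Lemmas 2.7(a) and 2.6 show that the system is solvable.

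Finally, rescale $\Delta'$ to $\Delta$ and check in polynomial time whether $B''$ projects onto it. If it does, output $B''$. Otherwise the system is unsolvable, and we output the fixed graph

$$(\{\xi_1\le1/2\}\times\{0\})\cup(\{\xi_1\ge1/2\}\times\{e_1\}),$$

which is not realizable by Browder's theorem [6]. □

## 3. Realizability for $\Gamma(\xi)$

This section treats strong solutions, together with connectedness and lower semicontinuity. Call an admissible problem *quasiconcave* if $T$ has convex values and $s\mapsto-f(\xi,s,x,y)$ is properly quasi $C(x)$-convex on $T(x)$, as in [1, Theorem 3.1]. This means that for $s$ between $s_1,s_2\in T(x)$, the value $f(\xi,s,x,y)$ lies in $f(\xi,s_i,x,y)+C(x)$ for $i=1$ or $i=2$.

The connectedness asserted in [1, Theorem 3.1(c)] needs a further hypothesis, since $f=-x(y-x)$ on $[-1,1]$ has solution set $\{-1,0,1\}$. We show that undecidability persists even when connectedness and lower semicontinuity are both granted.

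**Theorem 3.1.** (a) *A polyhedral mapping is the strong solution mapping of a quasiconcave admissible problem if and only if it is realizable. Hence Theorem 2.1 also holds for these solution mappings.*

*If $d\ge n\ge3$ and $n$ is odd, then moreover:*

(b) *realizability is undecidable among continuous polyhedral mappings with connected values;*

(c) *for every computable sequence of decidable tests passed by all realizable polyhedral mappings, some continuous polyhedral mapping with connected values passes every test and is not realizable.*

*Proof of Theorem 3.1(a).* Problem (2.1) is quasiconcave, so it suffices to show that $\Gamma=\Gamma_w$ for quasiconcave problems. Fix $\xi$, $x\in K(\xi)$, and $c\in\operatorname{int}C(x)$. The Gerstewitz function $\chi(z)=\min\{t:z\in tc-C(x)\}$ is continuous, convex, and $C(x)$-monotone, and it is negative exactly on $-\operatorname{int}C(x)$ [23]. Thus $\chi(f(\xi,s,x,y))$ is continuous, quasiconcave in $s\in T(x)$, and convex in $y\in K(\xi)$. Sion's theorem [24] gives

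$$\min_y\max_s\chi(f)=\max_s\min_y\chi(f).$$

The left side is nonnegative exactly when $x\in\Gamma_w(\xi)$, and the right side exactly when $x\in\Gamma(\xi)$. □

For (b) and (c) we need one more lemma.

**Lemma 3.2.** *Let $O\subset\Delta\times\operatorname{int}Q$ be relatively open, with nonempty connected sections $O_\xi$. Every compact set $B\subset O$ is contained in the graph of a continuous polyhedral mapping that has connected values and graph in $O$.*

*Proof.* Call a mapping on a subset of $\Delta$ *good* if it is continuous, has nonempty compact connected values, and has graph in $O$. Let $\delta$ be the distance to $(\Delta\times\mathbb R^n)\setminus O$. For a good mapping $H$, define

$$H^t(\xi)=\bigcup_{x\in H(\xi)}\Bigl(x+\tfrac t2\,\delta(\xi,x)Q\Bigr),\qquad H^{j+t}=(H^j)^t\qquad(0\le t\le1,\ j\in\mathbb N).\tag{3.1}$$

These mappings are good and jointly continuous in $(t,\xi)$. The set $\bigcup_jH^j(\xi)$ is open and closed in $O_\xi$, so it equals $O_\xi$. Also, the graph of $H^j$ lies in the relative interior of the graph of $H^{j+1}$. Hence each compact subset of $O$ over the domain of $H$ lies in the graph of some $H^j$.

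Near each parameter there is a constant good mapping. Let $H_1,H_2$ be good on open sets $U_1,U_2$, and let $\Delta_0\subset U_1\cup U_2$ be compact. Choose a continuous $\theta:\Delta_0\to[0,3]$ that equals $0$ off $U_2$ and $3$ off $U_1$. Choose $a$ and then $b$ so that $H_2\subset H_1^a\subset H_2^b$ on $\{1\le\theta\le2\}$. Then

$$
H=\begin{cases}
H_1^a,&\theta\le1,\\
H_1^a\cup H_2^{(\theta-1)b},&1\le\theta\le2,\\
H_2^b,&\theta\ge2
\end{cases}\tag{3.2}
$$

is good on $\Delta_0$. Finitely many such steps give a good mapping $H$ on $\Delta$. By (3.1), we may assume that its graph contains $B$.

To make it polyhedral, choose $\varepsilon>0$ with $H(\xi)+21\varepsilon Q\subset O_\xi$ for all $\xi$, and take a finite $\varepsilon$-dense set of rational points $a\in Q$. For each $a$, choose a continuous rational piecewise linear function $r_a$ within $\varepsilon$ of $20\varepsilon-2\operatorname{dist}(a,H(\xi))$. Put

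$$G(\xi)=\bigcup_a\{x:|x-a|\le r_a(\xi)\}.\tag{3.3}$$

Then $G$ is polyhedral and $H(\xi)\subset G(\xi)\subset H(\xi)+21\varepsilon Q$.

If $r_a(\xi)\ge0$, then $a$ is within $11\varepsilon$ of some $h\in H(\xi)$. A centre $a'$ within $\varepsilon$ of $h$ has $r_{a'}(\xi)\ge17\varepsilon$, so its cube contains both $a$ and $h$. It follows that $G(\xi)$ is connected. It also follows that $G(\xi)$ is the union of its cubes of positive radius, which gives lower semicontinuity. □

*Proof of Theorem 3.1(b) and (c).* Again we may take $d=n$. Given a system, construct $R$ by Lemma 2.6. By (2.12), there is an $L$ for which all sections of $R'=\sigma_L(R)$ have dimension at most $n-2$. Then $O=(\Delta\times\operatorname{int}Q)\setminus R'$ has nonempty connected sections.

Lemma 3.2 gives a continuous polyhedral mapping $G$ with connected values whose graph lies between $B_{R'}$ and $O$. We can find one by enumeration. Indeed, the inclusions and continuity are first-order statements over the real field, and connectedness of all values is a finite check after triangulating the projection to $\Delta$. By Lemmas 2.6 and 2.7, $G$ is realizable exactly when the system is solvable. This proves (b).

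If (c) failed, running the tests on $G$ would enumerate the unsolvable systems. The solvable systems are also enumerable, so this would contradict (F4). □

Two examples show what the construction detects.

*Example 3.3.* Let $d=n\ge3$, and take the system

$$a_0=1,\qquad a_1+a_1=a_1,\qquad(a_0a_0-a_1)[\iota,\iota]=0.\tag{3.4}$$

The construction in the last proof does not use the parity of $n$. It gives a continuous polyhedral mapping with connected values, and by (F3) this mapping is realizable exactly when $n=4$ or $n=8$. For every $n\ge3$, however, the complement of its graph in $E$ carries an integral cohomology class with value one on $\Sigma$. To see this, replace $S^k$ by $K(\mathbb Z,k)$ in Lemmas 2.6 and 2.7(b), so that the product block imposes no condition.

*Example 3.4.* Let $d=n\ge3$ be odd, and take $a_1=a_0+a_0$ and $a_{j+1}=a_j^2$ for $1\le j\le r$. The set $B_R$ is realizable and has a description of length polynomial in $r$. If $\operatorname{Fix}g=B_R$, the degrees of $x-g$ on the wires solve the system. So for every realizing family $g$, and every $\xi$ on the tree of $a_{r+1}$, the fixed point index of $g(\xi,\cdot)$ on $\rho Q$ equals $2^{2^r}$.

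We close with a question. Our realizations let the parameter act on $f$ and keep $K$ fixed. Does the classification in Theorem 2.1 persist when only the constraint set may depend on the parameter?
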